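# The Exact Limit of Federated Over-Air Subspace Tracking from Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of a slowly drifting subspace by $K$ nodes that observe incomplete, noisy vectors and report to a server over a channel that adds their signals. We find the smallest error achievable by any protocol, including nonlinear and interactive ones. The result includes the leading constant, in the limit of slow drift, many nodes and high dimension. It shows a phase transition in the total signal-to-noise ratio (SNR). Up to SNR $K^{1-\zeta}$, for any $\zeta>0$, one uncoded power-method step per time instant is optimal at every bandwidth. At SNR $K^\gamma$ with $\gamma>1$, coding multiplies the useful bandwidth by exactly $1+\gamma$. The main tool is a sharp, dimension-free bound on the Fisher information that can cross a Gaussian multiple-access channel with feedback.

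## 1 Introduction

Subspace tracking with missing data (ST-miss) asks for a running estimate of a changing low-dimensional subspace from partly observed vectors. In a federated system these vectors stay at the nodes. When the nodes transmit simultaneously, the wireless channel adds their messages, and the server receives the aggregate with noise.

Narayanamurthy, Vaswani and Ramamoorthy [1] formulated this problem and gave a guarantee for an algorithm built on an over-air power method. That leaves open how well one can track with a given bandwidth and power. Nodes could quantize, use lattice codes, or adapt each symbol to feedback from the server. We determine how much these options help.

**Related Work.** The noisy power method is analyzed in [2, 3], and other over-air PCA schemes appear in [4, 5]. These works study particular algorithms. In the centralized setting, [6] gives the high-dimensional dynamics of several ST-miss algorithms, and [7] gives rates for streaming PCA under drift.

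Gastpar [8] proved that uncoded transmission is optimal in a Gaussian sensor network with one channel use per source symbol. Nazer and Gastpar [9] showed that lattice codes can help to compute sums.

The closest converse is that of Lee, Barnes and Özgür [10], based on [11]. For sub-Gaussian scores and no feedback, it bounds the normalized Fisher information per channel use by $\log(1+s)$, where $s$ is the total SNR. Uncoded transmission delivers $s/(1+s)$, so a logarithmic gap remains.

**Contributions.** This work has two contributions.

1. We find the optimal tracking error over all protocols and an algorithm that attains it (Theorem 3.1).
2. We replace $\log(1+s)$ by the correct value for large $K$, allowing arbitrary feedback (Theorem 4.1). The value is $s/(1+s)$ for $s\le K^{1-\zeta}$, and $1+\gamma$ for $s=K^\gamma$ with $\gamma>1$. It jumps from 1 to 2 where a single node's signal rises above the channel noise.

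Several tools are borrowed. We follow entropy along partial sums, in the spirit of [12], and control feedback by conditioning on a subset of senders, as in [13]. Removing correlations by revealing a few variables [14] or weak Gaussian observations [15] is also known. The main new step is to choose the precision matrix of those observations variationally. This forces the remaining sum to have nearly Gaussian entropy, whatever the code.

**Paper organization.** Sec. 2 states the problem. Sec. 3 gives the algorithm and the main result. Sec. 4 proves the channel bound, and Sec. 5 concludes. Four supporting lemmas are proved in the Appendix.

## 2 Notation and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for random $X$. Logarithms are natural, $h$ is differential entropy, and $I(\cdot\,;\cdot)$ is mutual information. The letters $C,c$ denote positive constants that may depend on parameters held fixed.

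An $r$-dimensional subspace of $\mathbb R^n$ is represented by an orthonormal basis matrix $P$, with orthogonal complement $P_\perp$. These subspaces form a Grassmannian of dimension $d=r(n-r)$. We identify the tangent vector $P_\perp H$ with $H\in\mathbb R^d$ and give it length $\|H\|$. The loss is
$$\ell(\hat P,P)=\|(I-\hat P\hat P^\top)P\|^2 .$$

### 2.2 ST with missing data

The initial subspace $P_0$ is uniformly distributed and is known to everyone. The subspace $P_t$ is obtained from $P_{t-1}$ by running Brownian motion, with generator $\frac12\Delta$, for time $\delta^2$.

At time $t$, each of $K$ nodes independently observes $D$ and
$$\mathbf y=D(P_t\mathbf a+\mathbf v),\qquad \mathbf a\sim\mathcal N(0,\lambda I_r),\quad \mathbf v\sim\mathcal N(0,I_n).$$
The mask $D$ is diagonal with i.i.d. Bernoulli$(p)$ entries, and $D,\mathbf a,\mathbf v$ are independent. Nodes do not keep old samples, as when new users arrive at each time.

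### 2.3 Federated over-air constraints

Each time instant has $m$ channel uses. In use $i$, node $k$ sends $x_{k,i}\in\mathbb R$, and the server receives
$$Y_i=\sum_{k=1}^K x_{k,i}+Z_i,\qquad Z_i\ \text{i.i.d. }\mathcal N(0,1).\tag{1}$$
The symbol $x_{k,i}$ may be any measurable function of the node's observation, fresh private randomness, public randomness, $P_0$, and all earlier channel outputs. At each time we require
$$\mathbb E\sum_{k,i}x_{k,i}^2\le ms .$$
Thus $s$ is the total SNR, and $s/K$ is the SNR per node.

The estimate $\hat P_t$ is any function of what the server knows at time $t$. With $T=\lceil\delta^{-2}\rceil$, define
$$\mathrm{MSE}(\delta)=\inf_{\text{protocols}}\mathbb E\,\ell(\hat P_T,P_T).$$

## 3 Optimal Federated Over-Air ST-miss

### 3.1 Proposed Algorithm

The algorithm takes one damped power-method step, as in Oja's rule [16], using the unbiased covariance estimate of [17].

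> **Algorithm 1.** Set $\hat P_0=P_0$. At time $t$, with $\hat P=\hat P_{t-1}$:
> 1. Node $k$ computes $\psi_k=\frac1{\lambda p^2}\hat P_\perp^\top\big(\mathbf y_k\mathbf y_k^\top-(1-p)\,\mathrm{diag}(\mathbf y_k)^2\big)\hat P\in\mathbb R^d$.
> 2. Let $O$ be the first $d'$ rows of a fresh, public, uniformly random $d\times d$ orthogonal matrix.
> 3. The server obtains an estimate $\hat w$ of $\sum_kO\psi_k$ in one of the two modes below.
> 4. It sets $U=\frac{d}{d'K}O^\top\hat w$ and takes $\hat P_t$ to span $\hat P+\mu\hat P_\perp U$.

**Uncoded mode.** Here $d'=\min(d,m)$. Node $k$ sends $c_0O\psi_k$, and the server divides what it receives by $c_0$.

**Layered mode.** This mode is for $s=K^\gamma$ with $\gamma>1$. Fix integers $u>v\ge1$ with $u/v<\gamma$, and a small $\omega>0$. Put $R=K^{1/2+3\omega}$. Take a $v\times u$ matrix $G$, with entries of size at most $CR^{u/v-1}$, such that
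$$\|Gz\|_\infty>1\quad\text{for all nonzero }z\in\mathbb Z^u\text{ with }\|z\|_\infty\le2R.\tag{2}$$

Let $d'=(u+v)\lfloor\min(m/v,\,d/(u+v))\rfloor$, and cut $O\psi_k$ into pieces $(w_k,w_k')\in\mathbb R^u\times\mathbb R^v$. For each piece, node $k$ rounds $K^\omega w_k$ randomly and without bias to a neighboring $z_k\in\mathbb Z^u$. In $v$ channel uses it sends
$$K^{3\omega}Gz_k+K^{\omega-1/2}w_k' .$$

The server finds the integer vector $\hat z$, with $\|\hat z\|_\infty\le R$, for which $K^{3\omega}G\hat z$ is nearest to the received vector in sup norm. It estimates $\sum w_k$ by $K^{-\omega}\hat z$, and $\sum w_k'$ by $K^{1/2-\omega}$ times the residual. In step 4 it subtracts from $U$ the mean that $U$ would have if $P_t=\hat P$.

The gain $c_0$ and the step size $\mu$ are set in Sec. 3.4.

### 3.2 Main Result

Let $\kappa=p^2\lambda^2/(1+p\lambda)$.

**Theorem 3.1 (Optimal tracking error).** *Fix $r\ge1$, $\lambda>0$ and $p\in(0,1]$. Let $n,K\to\infty$ with $\log n=O(\log K)$ and $m/d\to b\in(0,\infty)$. Define*
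$$\eta=\begin{cases}\left(\dfrac1{\min(1,b)}+\dfrac1{bs}\right)^{-1}&\text{if }\ \zeta\le s\le K^{1-\zeta}\text{ for a fixed }\zeta\in(0,1),\\[3mm] \min\{1,(1+\gamma)b\}&\text{if }\ s=K^\gamma\text{ for a fixed }\gamma>1.\end{cases}$$
*Then both the lower and the upper limit of $\mathrm{MSE}(\delta)/\delta$ as $\delta\to0$ equal*
$$(1+o(1))\,\frac{d}{\sqrt{K\kappa\eta}} .$$
*Algorithm 1 attains this value in uncoded mode in the first case. It attains it in layered mode, as $u/v\uparrow\gamma$, in the second.*

### 3.3 Discussion

The number $\eta$ is the fraction of the data's Fisher information that survives the channel. A server holding all the raw data would have $\eta=1$.

When $1\ll s\le K^{1-\zeta}$, matching that server takes asymptotically $d$ channel uses per time instant. The Shannon capacity grows with $s$ throughout this range, but no code turns that growth into a saving of bandwidth. For $\gamma>1$, the requirement drops to $d/(1+\gamma)$, which is less than half. In neither case does iterating several times on the same data help.

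Our model is narrower than that of [1], which allows outliers, deterministic masks and worst-case drift. In return, we can compare all protocols and obtain the exact constant.

### 3.4 Proof of Theorem 3.1

We use Theorem 4.1 and four lemmas. Let $Q_k\in\mathbb R^d$ be the score of node $k$, that is, the gradient in $P$ of its log-likelihood. Put $B=\hat P_\perp^\top PP^\top\hat P$. In terms of the principal angles $\phi_i$, we have $\ell=\sum\sin^2\phi_i$ and $\|B\|^2=\sum\sin^2\phi_i\cos^2\phi_i$. Hence
$$\ell(1-\ell)\le\|B\|^2\le\ell .\tag{3}$$

**Lemma 3.2 (Information limits tracking).** *Suppose $\|\mathbb E[\sum_kQ_k\mid Y,P_t,\text{past}]\|_2^2\le F$ for every protocol, every $t$ and every $\delta$. Then $\liminf_{\delta\to0}\mathrm{MSE}(\delta)/\delta\ge d\sqrt{d/F}$.*

**Lemma 3.3 (Scores and messages).**

1. *Let $P$ be uniform. From $P$, any $n_0$ samples, and independent randomness, one can construct $S$ that is standard Gaussian in $\mathbb R^d$ given $P$, with*
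$$\Big\|n_0^{-1/2}\sum_{k\le n_0}Q_k-\sqrt\kappa\,S\Big\|_2^2\le Cd\,(1/n_0+1/n).$$
2. *For all $P,\hat P$ and $j\ge1$, we have $\mathbb E\|Q_k\|^2\le Cd$, $\mathbb E\psi_k=B$, and $\mathbb E\|\psi_k\|^j\le C_jd^{j/2}$.*
3. *Let $\sigma^2(P)$ be the value of $\mathbb E\|\psi_k\|^2$ at $\hat P=P$. Its uniform average satisfies $\bar\sigma^2\le(1+o(1))d/\kappa$.*

**Lemma 3.4 (Tracking with small steps).** *Fix $n$ and $K$. Suppose each moment of $U$ is bounded uniformly in $(\hat P,P)$. Suppose also that, for some $\ell_0>0$, $\beta<1$ and bounded $V$,*
$$\ell\le\ell_0\quad\Longrightarrow\quad\langle B,\mathbb EU\rangle\ge(1-\beta)\ell\ \text{ and }\ \mathbb E\|U\|^2\le V(P).$$
*Let $\bar V$ be the uniform average of $V$, and set $\mu=\delta\sqrt{d/\bar V}$. Then $\ell(\hat P_{t-1},P_t)\le\ell_0$ for all $t\le T$ with probability $1-O(\delta^2)$, and*
$$\limsup_{\delta\to0}\ \mathbb E\ell(\hat P_T,P_T)/\delta\le\sqrt{d\bar V}/(1-\beta).$$

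**Lemma 3.5 (Layered mode).** *For small $\omega$ and large $K$, the matrix $G$ exists and the power constraint holds. When $\ell\le1/K$, we have $\|\mathbb EU-B\|\le\sqrt\ell/K$ and*
$$\|U\|_2\le\Big[\frac d{d'K}\big(K\|B\|^2+\mathbb E\|\psi_k\|^2+dK^{-2\omega}\big)\Big]^{1/2}+\frac1K .$$

**Upper bound.** By continuity and compactness, choose $\ell_0\le1/K$ so that $K\|B\|^2+\mathbb E\|\psi_k\|^2\le\sigma^2(P)+1$ whenever $\ell\le\ell_0$.

In uncoded mode, set $c_0^2=msd/(Kd'(\bar\sigma^2+2))$. Then $\mathbb EU=B$, and we may take
$$V(P)=\frac{d}{d'K}(\sigma^2(P)+1)+\frac{d}{msK}(\bar\sigma^2+2).$$
By (3), Lemma 3.4 applies with $\beta=1/K$. The expected energy is at most $Kc_0^2(d'/d)(\bar\sigma^2+1+O(\delta^2))$, which is at most $ms$ for small $\delta$. Since $\bar V\le(1+o(1))d/(K\kappa\eta)$, the bound follows.

In layered mode, Lemma 3.5 gives $\beta=2/K$ and $\bar V\le(1+o(1))d^2/(d'K\kappa)$. Here $d'/d\to\min\{1,(1+u/v)b\}$. Now let $u/v\uparrow\gamma$.

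**Lower bound.** Fix $t$, and condition on $P_t$ and the past. Choose at random $q=\lfloor K/n_0\rfloor$ disjoint blocks of $n_0=\lceil\log K\rceil$ nodes. Merge each block into one node, and attach to it the vector $S$ of Lemma 3.3. Reveal the blocks and the data of the leftover nodes, whose signals can then be subtracted.

Given all this, we are in the setting of Sec. 4.1, with $q$ nodes and random parameters $s_0,s_1,\Phi$. Cauchy–Schwarz gives $\mathbb Es_1\le n_0s$. For numbers $x_k$ with mean $\bar x$, sampling without replacement gives
$$\mathbb E\sum_{\text{blocks}}\Big(\sum_{k\in\text{block}}x_k-n_0\bar x\Big)^2=\frac{qn_0(K-n_0)}{K(K-1)}\sum_k(x_k-\bar x)^2\le\sum_kx_k^2 ,$$
so $\mathbb Es_0\le s$.

The approximation errors of different blocks are independent and centered given $P_t$. Hence
$$K^{-1/2}\Big\|\mathbb E\Big[\sum_kQ_k\,\Big|\,Y,P_t,\text{past}\Big]\Big\|_2\le\sqrt{\kappa\,\mathbb E\Phi}+o(\sqrt d).$$
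By Lemma 3.2, it suffices to show $\mathbb E\Phi\le(\eta+o(1))d$ uniformly over protocols. We always have $\Phi\le d$, and $\log q\sim\log K$. After passing to a subsequence, there are three cases.

* If $s$ is bounded, use Theorem 4.1(a) and (c) with Jensen's inequality.
* If $s\to\infty$ and $s\le K^{1-\zeta}$, then $s_1\le q^{1-\zeta/2}$ with probability $1-o(1)$ by Markov's inequality. Use Theorem 4.1(b).
* If $s=K^\gamma$, Theorem 4.1(a) and Jensen's inequality give $\mathbb E\Phi\le(1+\gamma+o(1))m$. ∎

## 4 Fisher Information over the Air

### 4.1 Problem setting and guarantee

Let $X_1,\dots,X_K$ be independent. Let $S_k$ be a function of $X_k$ that is standard Gaussian in $\mathbb R^d$. Node $k$ sends $x_k\in\mathbb R^m$ over the channel (1), where $x_{k,i}$ is a function of $(X_k,Y_1,\dots,Y_{i-1})$. With $\bar x=K^{-1}\sum_kx_k$, put
$$\bar S=\frac1{\sqrt K}\sum_kS_k,\qquad \hat S=\mathbb E[\bar S\mid Y],\qquad\Phi=\|\hat S\|_2^2,$$
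$$s_1=\frac1m\sum_k\|x_k\|_2^2<\infty,\qquad s_0=\frac1m\sum_k\|x_k-\bar x\|_2^2\le s_1 .$$
When the $S_k$ are scores, $K\Phi$ is the trace of the Fisher information of $Y$.

**Theorem 4.1.** *For all $m,d$, all $K\ge8$, and every protocol:*

*(a)* $\displaystyle\ \Phi\le m\Big[\frac{s_0}{1+s_0}+\frac{\log(1+s_0)+3}{\log K-2}\Big]$.

*(b) If $s_1\le K^{1-\zeta}$ with $\zeta\in(0,1)$, then $\Phi\le m\big(1+C_\zeta/\sqrt{\log K}\big)$.*

*(c)* $\displaystyle\ \Phi\le\Big(1+\frac CK\Big)\frac{d\,ms_0}{d+ms_0}$.

We use the following facts. In them, $N$ is standard Gaussian and independent of everything else, and $X$ has a finite second moment.

**Fact 4.2.**

1. If $S$ is standard Gaussian, then $\|\mathbb E[S\mid\mathcal G]\|_2^2\le2I(S;\mathcal G)$. This follows from the Donsker–Varadhan inequality; see also [11].
2. If $\mathcal G\subset\mathcal G'$ and $\Lambda=\sqrt\theta X+N$, then
$$\int_0^\infty\|\mathbb E[X\mid\mathcal G',\Lambda]-\mathbb E[X\mid\mathcal G,\Lambda]\|_2^2\,d\theta\le2I(X;\mathcal G'\mid\mathcal G).$$
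Indeed, by the I-MMSE formula [18], the integral up to $\theta$ equals $2I(\Lambda;\mathcal G'\mid\mathcal G)$.
3. De Bruijn's identity [18]: $\frac{d}{d\nu}h(X+\sqrt\nu N)=\frac1{2\nu}\|\mathbb E[N\mid X+\sqrt\nu N]\|_2^2$.
4. The map $\Theta\mapsto I(X;\Theta^{1/2}X+N)$ is concave on positive definite matrices. Its gradient is half the mean posterior covariance of $X$ [19].
5. Let $w_1,\dots,w_a$ be Hilbert-space valued, with $w_l$ measurable with respect to $\mathcal E_k$ for $l\ne k$. If $\|w_k\|_2\le\sigma$ and $\|\mathbb E[w_k\mid\mathcal E_k]\|_2\le\sigma'$, then $\|\sum w_k\|_2\le\sqrt{2a}\,\sigma+a\sigma'$.

For item 5, assume $\sigma'\le\sigma$ and expand the square. The norm $x$ of the sum satisfies $x^2\le a\sigma^2+a\sigma'(x+\sigma)$.

### 4.2 Proof of parts (a) and (c)

Split the noise as $Z=\sum_kZ_k$, with independent $Z_k\sim\mathcal N(0,I_m/K)$, and put $W_k=(X_k,Z_k)$. Let $\pi$ be an independent uniform ordering of the nodes, and let $A$ be the set of nodes in $a$ given positions. Write $x_A,Z_A$ for sums over $A$, and $W_{A^c}$ for the collection $(W_k)_{k\notin A}$. Put $Y_A=x_A+Z_A$ and $\bar S_A=a^{-1/2}\sum_{k\in A}S_k$. Define
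$$\hat S_A=\mathbb E[\bar S_A\mid Y,W_{A^c},\pi],\qquad\Phi_a=\|\hat S_A\|_2^2,\qquad h_a=h(Y\mid W_{A^c},\pi).$$

**Lemma 4.3.** *The vector $\hat S_A$ is a function of $(A,Y,Y_A)$, and $\Phi_a\ge(1-a/K)\Phi$.*

*Proof.* Cut the ordering into $q=\lfloor K/a\rfloor$ groups of size $a$ and a remainder. Given $\pi$, the joint law of the data and the group outputs is
$$\prod_{\text{groups }A}\mathbb P(dX_A)\ \varphi_{|A|/K}\big(y_A-x_A(X_A,y)\big)\,dy_A,\qquad y=\sum_Ay_A .$$
Here $X_A$ is the data of the group, and $\varphi_\alpha$ is the $\mathcal N(0,\alpha I_m)$ density.

So, given all group outputs, the groups' data are independent, and the law of $X_A$ depends only on $(A,y,y_A)$. Conditioning on $(Y,W_{A^c},\pi)$ leaves the same factor for $X_A$, and hence the same law. This proves the first claim.

For distinct groups it also gives $\mathbb E\langle\hat S_A,\hat S_{A'}\rangle=\mathbb E\langle\bar S_A,\bar S_{A'}\rangle=0$. Moreover, $\mathbb E\langle\hat S_A,\hat S\rangle=\mathbb E\langle\bar S_A,\hat S\rangle=\sqrt{a/K}\,\Phi$. Bessel's inequality gives $\Phi_a\ge(qa/K)\Phi$. ∎

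**Proof of (a).** The idea is that $\Phi$ forces $h_a$ to grow at every group size, while the power constraint limits the total growth.

Put $s'=s_0K/(K-1)$, and consider
$$\tilde Y=Y_A-\frac a{K-a}\,x_{A^c}.$$
Each $Y_i-\tilde Y_i$ is a function of $(Y_1,\dots,Y_{i-1},W_{A^c},\pi)$. The coefficients of the $x_k$ in $\tilde Y$ are exchangeable, sum to zero, and have second moment $a/(K-a)$. The noise in each channel use is independent of the symbols sent in that use. Therefore
$$\mathbb E\langle Z_A,\tilde Y\rangle=\frac{ma}K,\qquad\|\tilde Y\|_2^2=\frac{ma}K\Big(1+\frac{Ks'}{K-a}\Big).\tag{4}$$
By (4) and Cauchy–Schwarz,
$$\Psi_a:=\big\|\mathbb E[\sqrt{K/a}\,Z_A\mid Y,W_{A^c},\pi]\big\|_2^2\ge\Big(1-\frac aK\Big)\frac m{1+s'} .$$

Let $a\ge2$. The difference $h_a-h_{a-1}$ is the average over $k\in A$ of $I(W_k;Y\mid W_{A^c},\pi)$. Apply Fact 4.2(1) to the standard Gaussian vectors $(S_k,\sqrt KZ_k)$, and then Cauchy–Schwarz over $k\in A$. With Lemma 4.3, this gives
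$$h_a-h_{a-1}\ge\frac{\Phi_a+\Psi_a}{2a}\ge\frac12\Big(\frac1a-\frac1K\Big)\Big(\Phi+\frac m{1+s'}\Big).$$

Let $\bar a=\lfloor K/2\rfloor$. Conditioning on all the data shows that $h_1\ge\frac m2\log(2\pi e/K)$. The chain rule and (4) show that $h_{\bar a}\le\frac m2\log\big(2\pi e\,\bar a(1+2s')/K\big)$. Since $\sum_{a=2}^{\bar a}(1/a-1/K)\ge\log\bar a-1$,
$$\frac\Phi m+\frac1{1+s'}\le1+\frac{1+\log(1+2s')}{\log\bar a-1}.$$
To finish, use $\log\bar a\ge\log K-1$, $1+2s'\le e(1+s_0)$, and $\frac{s'}{1+s'}\le\frac{s_0}{1+s_0}+\frac1{K-1}$. ∎

**Proof of (c).** This is a leave-one-out argument of the kind used for tracing in [20]. Given the other nodes' data $X_{-k}$, the receiver can subtract their signals and their average signal. Hence
$$2\sum_kI(X_k;Y\mid X_{-k})\le\Big(\frac K{K-1}\Big)^2ms_0=:E_0 .$$
Put $\phi=\Phi/d$ and $\xi_k=\hat S-\phi(\bar S-S_k/\sqrt K)$, which is a function of $(Y,X_{-k})$. Direct expansion gives
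$$\sum_k\mathbb E\langle S_k,\xi_k\rangle=\sqrt K\,\Phi,\qquad\sum_k\|\xi_k\|_2^2=K\Phi\,(1-\phi+\phi/K).$$
Cauchy–Schwarz and Fact 4.2(1) yield $\Phi\le E_0(1-\phi+\phi/K)$. Solving for $\Phi$ proves (c). ∎

### 4.3 Proof of part (b)

We reveal a noisy copy of each node's signal. The copies are chosen to say almost nothing about the $S_k$. Nevertheless, given the copies, the entropy of a sum of $a$ signals grows like $\frac m2\log a$. This removes the term $\log(1+s_0)$ in part (a).

By (a), we may assume that $K$ is large in terms of $\zeta$. Put
$$L=\log K,\qquad\epsilon=L^{-2},\qquad a_0=\lceil K^{1-\zeta/2}\rceil,\qquad a_1=\lfloor K^{1-\zeta/4}\rfloor .$$
Append to $X_k$ an unused standard Gaussian vector $\Gamma_k\in\mathbb R^m$, and set $f_k=x_k+\Gamma_k/\sqrt K$.

From now on, the index $k$ denotes a position in the ordering $\pi$, and $\pi(k)$ is the label of the node there. The variables $V_k=(\pi(k),W_k)$ are exchangeable given $Y$. Let $\mathcal F_j=\sigma(Y,V_1,\dots,V_j)$.

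**Step 1: The nodes are weakly dependent.** The quantity
$$I(W_K;Y,W_1,\dots,W_j\mid\pi)=h_{K-j}-h_{K-j-1}$$
is nondecreasing in $j$. Its sum over $j<\lfloor K/2\rfloor$ is at most $\frac m2\log(2+2Ks_1)$. Therefore
$$I(W_k;\mathcal F_j\mid\pi(k))\le\iota:=CmL/K\qquad\text{for }j\le K/4,\ k>j.\tag{5}$$

**Step 2: Choice of the precision matrix.** For $\Theta\succ0$, let $I_j(\Theta)$ be $I(f_K;\Theta^{1/2}f_K+N\mid\pi(K))$, computed under the conditional law given $\mathcal F_j$. Define the $\mathcal F_j$-measurable objective
$$\mathcal O_j(\Theta)=\epsilon\log\det\Theta-2I_j(\Theta).$$
Because of $\Gamma_K$, we have $2I_j(\Theta)\ge\log\det(I+\Theta/K)$. Hence
$$\mathcal O_j(\Theta)\le m/L-2(1-\epsilon)I_j(\Theta).\tag{6}$$

Conditioning reduces entropy, so $\mathbb E[I_{j+1}(\Theta)\mid\mathcal F_j]\le I_j(\Theta)$. Thus $M_j=\mathbb E\sup_\Theta\mathcal O_j(\Theta)$ is nondecreasing. It is at most $m/L$ by (6). Taking $\Theta=I$ shows that it is at least $-\|f_K\|_2^2=-m(s_1+1)/K$.

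Hence some $j_0$ with $j_0+a_1\le K/4$ has $M_{j_0+a_1}-M_{j_0}\le Cma_1/K$. From a countable dense set, choose an $\mathcal F_{j_0}$-measurable $\Theta$ that maximizes $\mathcal O_{j_0}$ up to $ma_1/K$. Then, for $j_0\le j\le j_0+a_1$,
$$\mathbb E[\sup\mathcal O_j-\mathcal O_j(\Theta)]\le Cma_1/K.\tag{7}$$

We record three consequences. First, (6) gives
$$\mathbb E\log\det(I+\Theta/K)\le2\,\mathbb EI_j(\Theta)\le Cm/L.\tag{8}$$

Second, compare $\Theta$ with $\Theta+(K/a)I$ in (7), using Fact 4.2(4). For $a\ge a_0$ this gives
$$\mathbb E\log\det\Big(I+\frac Ka\Theta^{-1}\Big)\le\frac m\epsilon\Big(\frac{s_1+1}a+\frac{Ca_1}K\Big)\le m.\tag{9}$$

Third, let $t\in[1,1+2L^{-5}]$. Let $\Sigma$ be the mean posterior covariance of $(t\Theta)^{1/2}f_K$ in the experiment that defines $I_j(t\Theta)$, so that $0\preceq\Sigma\preceq I$. Concavity gives $I_j(t\Theta)\le tI_j(\Theta)$. By (7) and (8),
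$$\mathbb E[\sup\mathcal O_j-\mathcal O_j(t\Theta)]\le CmL^{-6}.$$
Put $\Xi=(\epsilon I-\Sigma)/2$, and replace $t\Theta$ by $t\Theta^{1/2}(I+\Xi)\Theta^{1/2}$. By Fact 4.2(4), the objective rises by at least
$$\epsilon(\operatorname{tr}\Xi-\|\Xi\|^2)-\langle\Sigma,\Xi\rangle\ge\|\Xi\|^2 .$$
Therefore
$$\|\Sigma-\epsilon I\|_2\le CL^{-3}\sqrt m.\tag{10}$$

**Step 3: Added noise cannot be recovered.** For $a_0\le a\le a_1$, put $j=j_0+a_1-a$ and $A=\{j+1,\dots,j+a\}$. Independently draw $\tau$ uniform on $[1,1+L^{-5}]$ and standard Gaussian vectors $G_k,N\in\mathbb R^m$. Define
$$g_k=\Theta^{1/2}f_k,\qquad R_k=(\pi(k),\,g_k+G_k/\sqrt\tau),\qquad T_\nu=\sum_{k\in A}g_k+\sqrt\nu N,$$
$$\mathcal H_a=\sigma(\mathcal F_j,\tau,(R_k)_{k\in A}),\qquad\mathcal E_k=\sigma(\mathcal F_j,\tau,(V_l,G_l)_{l\in A\setminus k}).$$
By exchangeability, (5) holds with $\mathcal E_k$ in place of $\mathcal F_j$. We claim that
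$$\|\mathbb E[N\mid T_\nu,\mathcal H_a]\|_2\le C\sqrt m/L\qquad\text{for }L^6\le\nu\le a/L^6.\tag{11}$$

Put $t=\tau+1/\nu$. The two observations $g_k+G_k/\sqrt\tau$ and $g_k+\sqrt\nu N$ have the sufficient statistic
$$R_k'=g_k+G_k'/\sqrt t,\qquad G_k'=(\sqrt\tau\,G_k+N/\sqrt\nu)/\sqrt t .$$
Let $u_k=\mathbb E[g_k\mid\mathcal E_k,\pi(k),R_k']-g_k$, so that $\|u_k\|_2\le\sqrt m$. The two observations, together with $\mathcal E_k$ and $\pi(k)$, determine $T_\nu$ and $\mathcal H_a$. Hence
$$\mathbb E[u_k\mid T_\nu,\mathcal H_a]=0.\tag{12}$$

Given $\mathcal E_k$, expand $\mathbb E[u_k\mid\mathcal E_k,G_k']$ in Hermite polynomials of the standard Gaussian vector $G_k'$. The constant term is zero. Since $u_k$ is orthogonal to functions of $(\mathcal E_k,\pi(k),R_k')$, the linear coefficient is
$$\mathbb E[u_kG_k'^\top\mid\mathcal E_k]=\sqrt t\,\mathbb E[u_ku_k^\top\mid\mathcal E_k]=\Sigma/\sqrt t .$$
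Here $\Sigma$ satisfies (10), by exchangeability.

The vectors $N$ and $G_k'$ have correlation $\rho=(\nu t)^{-1/2}$. Conditioning on $N$ multiplies the Hermite term of degree $i$ by $\rho^i$. So $\mathbb E[u_k\mid\mathcal E_k,N]$ equals $\Sigma N/(t\sqrt\nu)$ plus a remainder of norm at most $\sqrt m/\nu$. With (10),
$$\big\|\mathbb E[u_k\mid\mathcal E_k,N]-\epsilon N/\sqrt\nu\big\|_2\le CL^{-3}\sqrt{m/\nu}.$$

Define $u_k^0$ like $u_k$, with $(\mathcal F_j,\tau)$ in place of $\mathcal E_k$. The precision $t$ is uniform on an interval of length $L^{-5}$. So Fact 4.2(2) and (5) give
$$\|u_k-u_k^0\|_2^2\le2L^5\iota\le L^{-6}m/\nu .$$
Now apply Fact 4.2(5) to $w_k=u_k^0-\epsilon N/\sqrt\nu$ and the $\sigma$-fields generated by $(\mathcal E_k,N)$. We get
$$\Big\|\sum_{k\in A}u_k-\frac{a\epsilon}{\sqrt\nu}N\Big\|_2\le C\sqrt{am}+CaL^{-3}\sqrt{m/\nu}\le C'aL^{-3}\sqrt{m/\nu}.$$
Condition on $(T_\nu,\mathcal H_a)$ and use (12). This proves (11).

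**Step 4: The sum has nearly Gaussian entropy.** Let $H_a=h(Y_A\mid\mathcal H_a)$. We show that
$$H_a=\tfrac m2\log a-\tfrac12\mathbb E\log\det\Theta+O(m\log L).\tag{13}$$

Put $E=Y_A-\sum_Af_k=Z_A-K^{-1/2}\sum_A\Gamma_k$, so that $\|E\|_2^2=2am/K$. Given $\mathcal H_a$, the vector $Y_A$ is a known shift of $E-(\tau\Theta)^{-1/2}\sum_AG_k$. After multiplication by $(a\Theta^{-1}+aI/K)^{-1/2}$, this vector has second moment $O(m)$. The Gaussian maximum-entropy bound and (8) give the upper bound in (13).

For the lower bound, start from $h(T_a\mid\mathcal H_a)\ge\frac m2\log a$, and integrate Fact 4.2(3) over $1\le\nu\le a$. Use (11) where it applies, and the trivial bound $\sqrt m$ elsewhere. This gives
$$h(T_1\mid\mathcal H_a)\ge\tfrac m2\log a-Cm\log L .$$

It remains to compare $Y_A$ with $Y'=\Theta^{-1/2}T_1$. By the chain rule,
$$h(Y'\mid\mathcal H_a)+h(Y_A\mid Y',\mathcal H_a)\le H_a+h(\Theta^{-1/2}N-E\mid\Theta).$$
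Given $Y'$, $\mathcal H_a$, $\pi$ and all the data $X_k$, the noise $Z_A$ is still Gaussian, with variance $\frac aK(1-\frac a{K-j})$ per coordinate. So the second term on the left is at least $\frac m2\log(a/K)$.

By rescaling as before, the last term is at most $\frac12\mathbb E\log\det(\Theta^{-1}+aI/K)+O(m)$. By (9), this is at most $\frac m2\log(a/K)+O(m)$. Thus $H_a\ge h(Y'\mid\mathcal H_a)-O(m)$, which proves (13).

**Step 5: $\Phi$ forces this entropy to grow.** Revealing $V_{j+1}$ turns $H_a$ into $H_{a-1}$. By exchangeability,
$$H_a-H_{a-1}\ge I(S_k;Y_A\mid\mathcal H_a)\qquad\text{for every }k\in A.\tag{14}$$

With fresh standard Gaussian vectors $N_k\in\mathbb R^d$, put
$$\Lambda_k=\sqrt\theta S_k+N_k,\qquad e_k=S_k-\mathbb E[S_k\mid\Lambda_k]=\frac{S_k-\sqrt\theta N_k}{1+\theta}.$$
Write $\|X\|_*^2=\int_0^\infty\|X\|_2^2\,d\theta$. Define
$$c_k^0=\mathbb E[e_k\mid\Lambda_k,\mathcal F_j,\tau,R_k],\qquad c_k=\mathbb E[e_k\mid\Lambda_k,\mathcal H_a],\qquad c_k^1=\mathbb E[e_k\mid\Lambda_k,\mathcal E_k,R_k].$$
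These three $\sigma$-fields are nested. Fact 4.2(1) and (2), with (5) and (8), give
$$\|c_k^0\|_*^2\le Cm/L,\qquad\|c_k-c_k^0\|_*^2\le\|c_k^1-c_k^0\|_*^2\le2\iota,\qquad\|\mathbb E[c_k^1\mid\mathcal E_k]\|_*^2\le2\iota .$$
For the last bound, note that $\mathbb E[c_k^1\mid\mathcal E_k]=\mathbb E[S_k\mid\mathcal E_k]/(1+\theta)$.

Apply Fact 4.2(5) to the $c_k^0$, adjoining $(N_l)_{l\ne k}$ to $\mathcal E_k$. This yields
$$\Big\|\sum_{k\in A}c_k\Big\|_*\le C\sqrt{am/L}+Ca\sqrt\iota\le C'\sqrt{am/L}.$$

Let $D_k=\mathbb E[e_k\mid\Lambda_k,\mathcal H_a,Y_A]-c_k$. By Fact 4.2(2) and (14), $\|D_k\|_*^2\le2(H_a-H_{a-1})$.

By Lemma 4.3, the vector $\hat S_A/(1+\theta)$ is a function of $(\mathcal H_a,Y_A)$. Its $*$-norm is $\sqrt{\Phi_a}$. Its inner product with $\sum_A(D_k+c_k)$ equals its inner product with $\sum_Ae_k$, which is $\sqrt a\,\Phi_a$. Cauchy–Schwarz now gives
$$H_a-H_{a-1}\ge\frac1{2a}\Big(\sqrt{\Phi_a}-C\sqrt{m/L}\Big)_+^2 .$$

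Sum over $a_0<a\le a_1$, and use (13) and Lemma 4.3:
$$\Big(\sqrt{(1-a_1/K)\Phi}-C\sqrt{m/L}\Big)_+^2\Big(\log\frac{a_1}{a_0}-1\Big)\le m\log\frac{a_1}{a_0}+Cm\log L .$$
Since $\log(a_1/a_0)\sim\zeta L/4$, part (b) follows. ∎

## 5 Conclusions and Future Work

We determined the optimal error of federated over-air ST-miss under slow drift, and located the SNR at which coding starts to help. Three questions remain.

1. What happens in the critical window $s=K^{1+o(1)}$? There our bounds give only $\min(1,b)\le\eta\le\min(1,2b)$.
2. What is the exact constant in the presence of sparse outliers?
3. What is the optimal error when the drift is fast enough that the tracker can lose the subspace?

## Appendix: Proofs of Key Lemmas for Theorem 3.1

Differentiating $\ell$ along geodesics, in either argument, gives
$$\|\nabla\ell\|^2\le4\ell,\qquad\nabla^2\ell\preceq2I,\qquad\Delta\ell=2(d-n\ell).\tag{15}$$
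The gradient in $\hat P$ is $-2B$.

**Proof of Lemma 3.2.** This is a Grassmannian version of the posterior Cramér–Rao recursion [21].

For a density $\varrho$, let $J(\varrho)=\int\|\nabla\log\varrho\|^2\varrho$. Let $J_t$ be the expected value of $J$ for the server's posterior on $P_t$. The likelihood of $Y$ is smooth and positive in $P_t$. Its score is $\mathbb E[\sum_kQ_k\mid Y,P_t,\text{past}]$, which has mean zero given $P_t$ and the past. So observing $Y$ adds at most $F$ to the expected value of $J$.

The Grassmannian has nonnegative Ricci curvature. Along the heat flow, Bochner's formula [22] therefore gives
$$J'\le-\int\|\nabla^2\log\varrho\|^2\varrho\le-\frac1d\Big(\int\varrho\,\Delta\log\varrho\Big)^2=-\frac{J^2}d .$$
Thus the drift maps $J$ to at most $J/(1+\delta^2J/d)$, which is concave in $J$. By Jensen's inequality, $x_t=d/J_t$ satisfies
$$x_t\ge g(x_{t-1}),\qquad x_0=0,\qquad g(x)=\Big(\frac1{x+\delta^2}+\frac Fd\Big)^{-1}.$$

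The increasing map $g$ has a fixed point $x_*\sim\delta\sqrt{d/F}$. For $0\le x\le x_*$, we have $x_*-g(x)\le(x_*-x)/(1+x_*F/d)$. Hence $x_T\ge(1-o(1))x_*$.

Finally, integrate $\Delta\ell$ by parts against the posterior. By (15), $d-n\,\mathbb E\ell\le\sqrt{J_T\,\mathbb E\ell}$. The claim follows. ∎

**Proof of Lemma 3.3.** Put $M=P^\top DP$, $\mathbf h=(I+\lambda M)^{-1}P^\top\mathbf y$, and $\chi=\sum_i\|P^{(i)}\|^4$, where $P^{(i)}$ is row $i$ of $P$. Given $P$, we have $\mathbb E\|M-pI\|^2\le\chi$. For uniform $P$, $\mathbb E\chi=O(1/n)$.

Differentiating the Gaussian likelihood gives
$$Q=\lambda P_\perp^\top\big[(\mathbf y-\lambda DP\mathbf h)\mathbf h^\top-DP(I+\lambda M)^{-1}\big].$$
Let $\tilde{\mathbf v}$ be $\mathbf v$ with its component in the span of $DP$ resampled independently. Then $\tilde{\mathbf v}$ is standard Gaussian and independent of $(D,\mathbf h)$. The difference $Q-\lambda P_\perp^\top D\tilde{\mathbf v}\mathbf h^\top$ has mean zero and second moment $O(1)$.

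Given all $(D_k,\mathbf h_k)$, the rows of $\lambda n_0^{-1/2}\sum_kD_k\tilde{\mathbf v}_k\mathbf h_k^\top$ are independent centered Gaussian vectors. Row $i$ has covariance
$$C_i=\frac{\lambda^2}{n_0}\sum_k(D_k)_{ii}\,\mathbf h_k\mathbf h_k^\top .$$
Since $\mathbb E[\mathbf h\mathbf h^\top\mid D]=M(I+\lambda M)^{-1}$, we have $\mathbb EC_i=\kappa I+O(\sqrt\chi)$. Hence $\mathbb E\|C_i-\kappa I\|^2\le C(\chi+1/n_0)$.

Write row $i$ as $C_i^{1/2}\xi_i$ with i.i.d. standard Gaussian $\xi_i$. Let $S$ be $P_\perp^\top$ times the matrix with rows $\xi_i$. Part 1 follows from $\|C_i^{1/2}-\sqrt\kappa I\|^2\le\|C_i-\kappa I\|^2/\kappa$.

For part 2, the matrix $p^{-2}(\mathbf y\mathbf y^\top-(1-p)\mathrm{diag}(\mathbf y)^2)$ has mean $I+\lambda PP^\top$, so $\mathbb E\psi_k=B$. The moment bounds hold because $\|\mathbf y\|/\sqrt n$, $\|\mathbf h\|$, $\|\hat P^\top\mathbf y\|$ and $\|\mathrm{diag}(\mathbf y)^2\hat P\|$ have uniformly bounded moments of every order.

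For part 3, $\|\mathbf y\|^2-pn$ has second moment $O(n)$, and
$$\mathbb E\|P^\top\mathbf y\|^2=\mathbb E\operatorname{tr}(M+\lambda M^2)=pr(1+p\lambda)+O(\chi).$$
Hence $\sigma^2(P)\le nr/\kappa+O(n\chi+\sqrt n)$. ∎

**Proof of Lemma 3.4.** Constants here may depend on everything except $\delta$. Let $\ell_t=\ell(\hat P_{t-1},P_t)$, and let $\mathbb E_t$ condition on $P_t$ and the past.

The update moves $\hat P$ along a geodesic with tangent vector $\mu U+O(\mu^3\|U\|^3)$. By (15), on the event $\ell_t\le\ell_0$,
$$\mathbb E_t\ell_{t+1}\le\big(1-2(1-\beta)\mu\big)\ell_t+\mu^2V(P_t)+d\delta^2+O(\delta^3).\tag{16}$$

Since $\ell$ is Lipschitz, we always have $\mathbb E_t|\ell_{t+1}-\ell_t|^j=O(\delta^j)$. So, on the same event,
$$\mathbb E_t\ell_{t+1}^6\le\ell_t^6-c\delta\ell_t^6+C\delta^2\ell_t^4+C\delta^6\le\ell_t^6+C'\delta^4 .$$
Stop the process when $\ell_t$ first exceeds $\ell_0$. By Markov's inequality, this happens by time $T$ with probability $O(T\delta^4)=O(\delta^2)$.

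The event $\ell_t>\ell_0$ therefore adds only $O(\delta^3)$ when we take expectations in (16). Each $P_t$ is uniform, and $\mu^2\bar V=d\delta^2$. Induction gives
$$\mathbb E\ell_t\le\frac{d\delta^2}{(1-\beta)\mu}+O(\delta^2)\qquad\text{for }t\le T .$$
The last update adds at most $O(\delta^2)$. ∎

**Proof of Lemma 3.5.** Draw the entries of $G$ independently and uniformly from $[-R',R']$. If $\|z\|_\infty=j$, then $\mathbb P(\|Gz\|_\infty\le1)\le(R'j)^{-v}$. There are $O(j^{u-1})$ such integer vectors. So (2) fails with probability $O(R^{u-v}/R'^{\,v})$, which is less than 1 for $R'=CR^{u/v-1}$.

Each coordinate of $O\psi_k$ has a bounded second moment. The total SNR is therefore $O(K^{1+8\omega}R'^2)=K^{u/v+O(\omega)}$, which is at most $K^\gamma$ for small $\omega$.

Let $U^1$ be the server's statistic before centering. Let $U^0$ be the same statistic with $\sum_kz_k$ in place of $\hat z$. In $U^0$, rounding and channel noise add a conditionally centered error of variance at most $K^{1-2\omega}$ to each coordinate of $\hat w$. Since $\mathbb E\,O^\top O=(d'/d)I$, we get $\mathbb EU^0=B$, and $\|U^0\|_2^2$ is at most the bracket in the lemma.

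Now suppose $\ell\le1/K$. By Lemma 3.3 and the Marcinkiewicz–Zygmund inequality, $\mathbb E\|\sum_k\psi_k\|^j\le C_j(Kd)^{j/2}$. Since $O$ is a uniform rotation, each coordinate of $\sum_kO\psi_k$ has $j$th moment $O(K^{j/2})$.

The dimension $d$ is polynomial in $K$. So, outside an event of probability smaller than any power of $1/K$:

* all these coordinates, and all the summed rounding errors, are at most $K^{1/2+\omega}$ in size;
* all channel noise samples are at most $K^\omega$ in size.

In that case $\|\sum_kz_k\|_\infty\le R$, and the analog layer plus noise is below $K^{3\omega}/2$. By (2), $\hat z=\sum_kz_k$.

The fourth moments of $U^0$ and $U^1$ are polynomial in $K$. Hence $\|U^1-U^0\|_2$ is smaller than any power of $1/K$.

For fixed $\hat P$, the derivative of $\mathbb E(U^1-U^0)$ in $P$ is the covariance of $U^1-U^0$ with $\sum_kQ_k$. It is therefore also smaller than any power of $1/K$. Centering removes the value of this mean at $P=\hat P$. Integrating the derivative along the geodesic from $\hat P$ to $P$, whose length is at most $\frac\pi2\sqrt\ell$, completes the proof. ∎

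## References

[1] P. Narayanamurthy, N. Vaswani, A. Ramamoorthy, "Federated over-air subspace tracking from incomplete and corrupted data," arXiv:2002.12873.

[2] M. Hardt, E. Price, "The noisy power method: A meta algorithm with applications," NeurIPS, 2014.

[3] P. Aguié, M. Even, L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682.

[4] Z. Zhang, G. Zhu, R. Wang, V. K. N. Lau, K. Huang, "Turning channel noise into an accelerator for over-the-air principal component analysis," arXiv:2104.10095.

[5] X. Chen, E. G. Larsson, K. Huang, "Analog MIMO communication for one-shot distributed principal component analysis," arXiv:2111.02709.

[6] C. Wang, Y. C. Eldar, Y. M. Lu, "Subspace estimation from incomplete observations: A high-dimensional analysis," IEEE J. Sel. Topics Signal Process., 2018.

[7] D. Bienstock, M. Jeong, A. Shukla, S.-Y. Yun, "Robust streaming PCA," NeurIPS, 2022.

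[8] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," IEEE Trans. Inf. Theory, 2008.

[9] B. Nazer, M. Gastpar, "Computation over multiple-access channels," IEEE Trans. Inf. Theory, 2007.

[10] C.-Z. Lee, L. P. Barnes, A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[11] L. P. Barnes, A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802.

[12] S. Artstein, K. Ball, F. Barthe, A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," J. Amer. Math. Soc., 2004.

[13] J. A. Thomas, "Feedback can at most double Gaussian multiple access channel capacity," IEEE Trans. Inf. Theory, 1987.

[14] P. Raghavendra, N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," SODA, 2012.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," Probab. Theory Relat. Fields, 2020.

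[16] E. Oja, "Simplified neuron model as a principal component analyzer," J. Math. Biol., 1982.

[17] K. Lounici, "High-dimensional covariance matrix estimation with missing observations," Bernoulli, 2014.

[18] D. Guo, S. Shamai, S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," IEEE Trans. Inf. Theory, 2005.

[19] G. Reeves, H. D. Pfister, A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," ISIT, 2018.

[20] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[21] P. Tichavský, C. H. Muravchik, A. Nehorai, "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," IEEE Trans. Signal Process., 1998.

[22] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
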